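\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bn}{\bm{n}}
\newcommand{\btheta}{\bm{\theta}}

\title{\bf Hierarchical Mixtures of Finite Mixtures\\ without Palm Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian mixture models for grouped data are tractable when the law of the clustering and the posterior of the mixing measures are both explicit. Colombi, Argiento, Camerlenghi and Paci obtained these two laws for vectors of normalized independent finite point processes, using Palm calculus and Laplace functionals. This note derives both from one application of the product rule. Once the allocated components are listed first, the joint law of the model splits into three factors. One gives the partition probability function, and the other two are the independent parts of the posterior. The proof uses no point process theory, no moments of the number of components and no densities for the weights. The formulas for mixed moments and for the number of clusters follow in a few lines.
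\end{abstract}

\noindent{\it Keywords:} Finite mixtures, Order of appearance, Partial exchangeability, Posterior representation, Random partitions.

\section{Introduction}

When data come from several related groups, a natural model gives every group the same mixture components and its own mixture weights. The Hierarchical Mixture of Finite Mixtures (HMFM) of \citet{hmfm} does this with a finite, random number of components, and so extends the model of \citet{mh}. Its prior belongs to a larger family, the Vector of Normalized Independent Finite Point Processes (Vec-NIFPP). The main result on this family has two parts: the partially exchangeable partition probability function (pEPPF), and a representation of the posterior as a sum of independent allocated and non-allocated processes. These are Theorems 1 and 3 of \citet{hmfm}. Throughout, we follow the numbering of the arXiv version of that paper.

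The original proof regards the components as a point process. It determines the higher order reduced Palm distributions, establishes three lemmas on Laplace functionals, and applies the Campbell--Little--Mecke formula on infinitesimal sets, once for each theorem. The posterior is then identified by matching a ratio of Laplace functionals with those of two candidate processes. \citet{beraha} take the same route for interacting atoms. For a single group, \citet{adi} had earlier obtained the partition law and the posterior as two separately proved theorems, in the framework of Janossy densities.

The proof given here works with the list of components itself. Given their number, the components are independent under the prior. After the usual gamma augmentation, the likelihood of the allocations is also a product over components. If the allocated components are moved to the front of the list, every labelling of a given partition contributes the same product measure. The joint law is therefore this measure times the number of labellings, and both theorems can be read from it.

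The ingredients are known. The gamma augmentation is taken from \citet{jlp}. Summing over labellings is the classical way to compute a partition law \citep{pitman,mh,adi}, and we claim no novelty for that count. Listing components in order of appearance is central to \citet{pitman} and to the sampler of \citet{dbgl}. The sampler of \citet{telescoping} also puts filled components first. The simplification lies in applying the count to the whole joint law, before the weights and atoms are integrated out. The posterior then needs no argument beyond the one for the partition law, even for a single group. In particular, no superposition has to be identified, because the two processes are the two parts of a finite sum.

The argument also covers every prior on the number of components $M$. The Palm distributions in \citet{hmfm} are normalized by factorial moments of $M$, so that proof, as written, needs those moments to be finite. This already fails for $\P(M=m)=1/\{m(m+1)\}$.

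Section~\ref{sec:model} sets up the model and its clustering. Section~\ref{sec:results} states the general results, and Section~\ref{sec:fdp} treats the Dirichlet case, so that all four theorems in the main text of \citet{hmfm} are covered. After a short discussion, the Supplementary materials give complete proofs. The proof of the main result consists of Sections~\ref{sec:joint} and~\ref{sec:mainproof}.

\section{Vector of Normalized Independent Finite Point Processes}\label{sec:model}

Let $q_M$ be a distribution on $\{1,2,\dots\}$, let $H=H_1\times\dots\times H_d$ be a product of probability measures on $(0,\infty)$, and let $P_0$ be a diffuse probability measure on a standard Borel space $\Theta$. Draw $M\sim q_M$. Given $M$, draw independent weights $S_{j,k}\sim H_j$ and atoms $\tau_k\sim P_0$, for $j\le d$ and $k\le M$. We call $(S_{1,k},\dots,S_{d,k},\tau_k)$ the $k$-th \emph{component}, and set
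\begin{equation}\label{eq:mu}
\mu_j=\sum_{k=1}^M S_{j,k}\,\delta_{\tau_k},\qquad
T_j=\sum_{k=1}^M S_{j,k},\qquad P_j=\mu_j/T_j .
\end{equation}
The law of $(P_1,\dots,P_d)$ is denoted by $\text{Vec-NIFPP}(q_M,H,P_0)$, and that of $(\mu_1,\dots,\mu_d)$ by $\text{Vec-IFPP}(q_M,H,P_0)$. The second notation is also used when $q_M(0)>0$, an empty sum being the zero measure.

Fix sample sizes $n_1,\dots,n_d\ge1$ with sum $n$. Given the components, draw independently
\begin{equation}\label{eq:sample}
c_{j,i}\sim\sum_{k=1}^M\frac{S_{j,k}}{T_j}\,\delta_k,\qquad
U_j\sim\operatorname{Gamma}(n_j,T_j),\qquad j\le d,\quad i\le n_j,
\end{equation}
where $T_j$ is the rate, and put $\theta_{j,i}=\tau_{c_{j,i}}$. Thus $\btheta=(\theta_{j,i})$ consists of conditionally independent samples from $P_1,\dots,P_d$, and $\bU=(U_1,\dots,U_d)$ is the auxiliary vector used by \citet{hmfm}.

\subsection{Clustering}

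Ties in $\btheta$ define a partition $\rho$ of the index set $\{(j,i):j\le d,\ i\le n_j\}$. Since $P_0$ is diffuse, the atoms are almost surely distinct, so $\rho$ is also the partition defined by ties among the labels $c_{j,i}$. Number its $K$ blocks, or clusters, in order of appearance, reading the indices lexicographically. Let $\theta^{**}_k$ be the common value in cluster $k$, let $n_{j,k}\ge0$ be the number of its members from group $j$, and write $\bn_j=(n_{j,1},\dots,n_{j,K})$. The sample $\btheta$ and the pair $(\rho,\btheta^{**})$ determine each other.

\section{Distributional results}\label{sec:results}

For $\bu\in(0,\infty)^d$ and integers $r\ge0$ and $K\ge1$, define
\begin{gather*}
\kappa_j(u_j,r)=\int_0^\infty s^re^{-u_js}H_j(\dd s),\qquad
\psi(\bu)=\prod_{j=1}^d\kappa_j(u_j,0),\qquad
b(\bu)=\prod_{j=1}^d\frac{u_j^{n_j-1}}{\Gamma(n_j)},\\
\Psi(K,\bu)=\sum_{m=0}^\infty q_M(K+m)\frac{(K+m)!}{m!}\,\psi(\bu)^m .
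\end{gather*}
The integrand of $\kappa_j$ is positive and bounded, so $0<\kappa_j<\infty$. Moreover $\psi(\bu)<1$, whence $\Psi(K,\bu)\le\sum_m(K+m)^K\psi(\bu)^m<\infty$. The first theorem gives the law of the sample.

\begin{theorem}[pEPPF]\label{thm:peppf}
Let $\pi$ be a partition with $K$ blocks and counts $\bn_1,\dots,\bn_d$. Then $\P(\rho=\pi)$ equals
\[
\Pi_K^{(n)}(\bn_1,\dots,\bn_d)=\int_{(0,\infty)^d}g_\pi(\bu)\,\dd\bu,\qquad
g_\pi(\bu)=b(\bu)\,\Psi(K,\bu)\prod_{j=1}^d\prod_{k=1}^K\kappa_j(u_j,n_{j,k}).
\]
Given $\rho$, the values $\theta_1^{**},\dots,\theta_K^{**}$ are i.i.d.\ from $P_0$.
\end{theorem}

The moments of the prior are determined by the number of clusters. Fix groups $j$ and $l$, possibly equal, and let $K_{(r,t)}$ count the distinct values among $r\ge1$ draws from $P_j$ and $t\ge1$ further draws from $P_l$.

\begin{theorem}[Mixed moments]\label{thm:moments}
For measurable sets $A$ and $B$, one has $\E[P_j(A)]=P_0(A)$ and
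\begin{itemize}
\item[(i)] $\operatorname{Cov}\bigl(P_j(A),P_l(B)\bigr)=\P(K_{(1,1)}=1)\,\{P_0(A\cap B)-P_0(A)P_0(B)\}$;
\item[(ii)] $\E[P_j(A)^rP_l(A)^t]=\E[P_0(A)^{K_{(r,t)}}]$.
\end{itemize}
\end{theorem}

The arXiv version of \citet{hmfm} prints $\E[P_j(A)P_l(B)]$ on the left of (i). The case $A=B=\Theta$ shows that this is a misprint for the covariance. We turn to the posterior.

\begin{theorem}[Posterior representation]\label{thm:post}
Given $\btheta$ and $\bU=\bu$, the vector $(\mu_1,\dots,\mu_d)$ is the sum of two independent vectors $(\mu_j^{(a)})_{j\le d}$ and $(\mu_j^{(na)})_{j\le d}$ with the following laws.
\begin{itemize}
\item[(i)] $\mu_j^{(a)}=\sum_{k=1}^KS^{(a)}_{j,k}\,\delta_{\theta_k^{**}}$, where the $S^{(a)}_{j,k}$ are independent with laws
\[
Q_{j,k}(\dd s)=\frac{s^{n_{j,k}}e^{-u_js}H_j(\dd s)}{\kappa_j(u_j,n_{j,k})}.
\]
\item[(ii)] $(\mu_j^{(na)})_{j\le d}\sim\textup{Vec-IFPP}(q_M^*,H_1^*\times\dots\times H_d^*,P_0)$, where, for $m\ge0$,
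\[
H_j^*(\dd s)=\frac{e^{-u_js}H_j(\dd s)}{\kappa_j(u_j,0)},\qquad
q_M^*(m)=q_M(K+m)\frac{(K+m)!}{m!}\,\frac{\psi(\bu)^m}{\Psi(K,\bu)}.
\]
\end{itemize}
Furthermore, the density of $\bU$ given $\btheta$ is proportional to $g_\rho$.
\end{theorem}

\section{Properties of the HMFM model}\label{sec:fdp}

The HMFM takes $H_j=\operatorname{Gamma}(\gamma_j,1)$ and $M-1\sim\operatorname{Pois}(\Lambda)$. Write $(\gamma)_r=\Gamma(\gamma+r)/\Gamma(\gamma)$ and $\lambda=\Lambda\psi(\bu)$. Then
\[
\kappa_j(u_j,r)=\frac{(\gamma_j)_r}{(1+u_j)^{r+\gamma_j}},\qquad
\Psi(K,\bu)=e^{-\Lambda}\Lambda^{K-1}\sum_{m\ge0}(K+m)\frac{\lambda^m}{m!}
=\Lambda^{K-1}(K+\lambda)e^{\lambda-\Lambda}.
\]
In Theorem~\ref{thm:post}, $Q_{j,k}$ becomes $\operatorname{Gamma}(\gamma_j+n_{j,k},1+u_j)$ and $H_j^*$ becomes $\operatorname{Gamma}(\gamma_j,1+u_j)$. The law $q_M^*(m)\propto(K+m)\lambda^m/m!$ mixes $\operatorname{Pois}(\lambda)$ and its shift by one in the ratio $K:\lambda$. Theorem~\ref{thm:peppf} reads
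\begin{equation}\label{eq:fdp}
\Pi_K^{(n)}(\bn_1,\dots,\bn_d)=V(K)\prod_{j=1}^d\prod_{k=1}^K(\gamma_j)_{n_{j,k}},\qquad
V(K)=\int_{(0,\infty)^d}\frac{b(\bu)\,\Psi(K,\bu)\,\dd\bu}{\prod_j(1+u_j)^{n_j+K\gamma_j}}.
\end{equation}

To sum \eqref{eq:fdp} over partitions we use the generalized factorial coefficients $C(N,k;\cdot)$. For $N\ge1$ and $\gamma>0$ they satisfy
\begin{equation}\label{eq:gfc}
|C(N,k;-\gamma)|=\sum_{\{B_1,\dots,B_k\}}\ \prod_{h=1}^k(\gamma)_{|B_h|},
\end{equation}
where the sum runs over partitions of $\{1,\dots,N\}$ into $k$ nonempty blocks, and is zero if there are none \citep[Theorem 8.16]{chara}.

\begin{theorem}[Global number of clusters]\label{thm:K}
For the HMFM with $d=2$ and every $K\ge1$,
\[
\P(K_{(n_1,n_2)}=K)=V(K)\sum_{r_1=0}^K\sum_{r_2=0}^{K-r_1}\binom{K-r_1}{r_2}\frac{(K-r_2)!}{r_1!}\prod_{j=1}^2|C(n_j,K-r_j;-\gamma_j)|.
\]
\end{theorem}

\section{Discussion}

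The pEPPF and the posterior of a Vec-NIFPP rest on two facts: the components are i.i.d.\ given $M$, and the augmented likelihood is a product over components. Independence of the weights across groups plays no essential role. If $H$ is any law on $(0,\infty)^d$, the same proof applies with $H(\dd\bm s)$ in place of $\prod_jH_j(\dd s_j)$. The weight vector of component $k$ then has posterior law proportional to
\[
\Bigl\{\prod_{j=1}^d s_j^{n_{j,k}}e^{-u_js_j}\Bigr\}H(\dd\bm s),
\]
with zero counts for non-allocated components. The mass of this measure replaces $\prod_j\kappa_j(u_j,n_{j,k})$, and its mass at zero counts replaces $\psi(\bu)$. This includes weights that are products of a shared and a group-specific factor, a construction that \citet{hmfm} propose for future work.

The argument does rely on a finite list of components. For infinitely many atoms, or for interacting atoms specified through their moment measures, Palm calculus remains the natural tool \citep{jlp,beraha}.

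\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary materials\end{center}

\section{Joint law of the reordered components}\label{sec:joint}

Let $\sigma(1),\dots,\sigma(K)$ be the labels of clusters $1,\dots,K$, and let $\sigma(K+1)<\dots<\sigma(M)$ be the unused labels. Put $\tilde S_{j,k}=S_{j,\sigma(k)}$ and $\tilde\tau_k=\tau_{\sigma(k)}$. Then $\tilde\tau_k=\theta_k^{**}$ for $k\le K$, and reordering the sum in \eqref{eq:mu} gives
\begin{equation}\label{eq:split}
\mu_j=\sum_{k=1}^K\tilde S_{j,k}\,\delta_{\theta_k^{**}}+\sum_{k=K+1}^M\tilde S_{j,k}\,\delta_{\tilde\tau_k}=:\mu_j^{(a)}+\mu_j^{(na)}.
\end{equation}
The formulas below are equalities of measures, written in differential notation.

\begin{lemma}\label{lem:joint}
Let $\pi$ be a partition with $K$ blocks and counts $n_{j,k}$, and set $n_{j,k}=0$ for $k>K$. For every $m\ge0$,
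\begin{multline}\label{eq:joint}
\P\bigl(\rho=\pi,\ M=K+m,\ \bU\in\dd\bu,\ \tilde{\bm S}\in\dd\bm s,\ \tilde{\bm\tau}\in\dd\bm x\bigr)\\
=q_M(K+m)\frac{(K+m)!}{m!}\,b(\bu)\,\dd\bu
\prod_{k=1}^{K+m}\Bigl\{P_0(\dd x_k)\prod_{j=1}^ds_{j,k}^{n_{j,k}}e^{-u_js_{j,k}}H_j(\dd s_{j,k})\Bigr\}.
\end{multline}
\end{lemma}

\begin{proof}
We may assume $q_M(K+m)>0$ and condition on $M=K+m$. The event $\{\rho=\pi\}$ is a disjoint union of $(K+m)!/m!$ events, one for each assignment of distinct labels to the blocks of $\pi$. Fix one such event $E$. It specifies every $c_{j,i}$, so on $E$ the permutation $\sigma$ equals a fixed permutation $a$.

A fixed permutation preserves the prior law of the i.i.d.\ components. Hence the variables $s_{j,k}=S_{j,a(k)}$ and $x_k=\tau_{a(k)}$ have prior law $\prod_k\{P_0(\dd x_k)\prod_jH_j(\dd s_{j,k})\}$. By \eqref{eq:sample}, and because $n_j=\sum_kn_{j,k}$ and $T_j=\sum_ks_{j,k}$,
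\begin{align*}
\P(E,\ \bU\in\dd\bu\mid\bm s,\bm x)
&=\prod_{j=1}^d\Bigl\{\prod_{k=1}^{K}\Bigl(\frac{s_{j,k}}{T_j}\Bigr)^{n_{j,k}}\Bigr\}
\frac{T_j^{n_j}u_j^{n_j-1}e^{-u_jT_j}}{\Gamma(n_j)}\,\dd u_j\\
&=b(\bu)\,\dd\bu\prod_{k=1}^{K+m}\prod_{j=1}^ds_{j,k}^{n_{j,k}}e^{-u_js_{j,k}}.
\end{align*}
Prior times likelihood is the law of $(\bU,\tilde{\bm S},\tilde{\bm\tau})$ restricted to $E$, and it is the same for every $E$. Adding the $(K+m)!/m!$ equal terms and multiplying by $q_M(K+m)$ gives \eqref{eq:joint}.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorems \ref{thm:peppf} and \ref{thm:post}}\label{sec:mainproof}

\begin{proof}
Fix $\pi$ with $K$ blocks. If $\P(M\ge K)=0$, then $\P(\rho=\pi)=0$ and $g_\pi=0$, so there is nothing to prove. Otherwise $\Psi(K,\bu)>0$. Normalize each measure in $s_{j,k}$ in \eqref{eq:joint}. This brings out the factor $\psi(\bu)^m\prod_j\prod_{k\le K}\kappa_j(u_j,n_{j,k})$, so by the definitions of $g_\pi$ and $q_M^*$ the right side of \eqref{eq:joint} equals
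\begin{multline*}
\Bigl[g_\pi(\bu)\,\dd\bu\prod_{k=1}^KP_0(\dd x_k)\Bigr]
\times\Bigl[\prod_{k=1}^K\prod_{j=1}^dQ_{j,k}(\dd s_{j,k})\Bigr]\\
\times\Bigl[q_M^*(m)\prod_{k=K+1}^{K+m}\Bigl\{P_0(\dd x_k)\prod_{j=1}^dH_j^*(\dd s_{j,k})\Bigr\}\Bigr].
\end{multline*}
For each $\bu$, the second bracket is a probability law for the allocated weights. The third is a probability law for $m$ and the $m$ non-allocated components. Integrating them out shows that the first bracket is the law of $(\bU,\btheta^{**})$ restricted to $\{\rho=\pi\}$. This proves Theorem~\ref{thm:peppf} and the last claim of Theorem~\ref{thm:post}.

The product of the other two brackets is therefore the conditional law of the remaining variables given $(\rho,\btheta^{**},\bU)$, that is, given $(\btheta,\bU)$. So the two sums in \eqref{eq:split}, as vectors indexed by $j$, are conditionally independent, with the laws (i) and (ii) of Theorem~\ref{thm:post}.
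\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

We read each moment as the probability of an event about a sample. \citet{mssm} express moments through ties in this way for general multivariate species sampling models.

\begin{proof}
Apply Theorem~\ref{thm:peppf} to the groups involved, pooling the two samples if $j=l$. Given the partition, the distinct values are i.i.d.\ from $P_0$. A single draw thus gives $\E[P_j(A)]=P_0(A)$. For one draw from $P_j$ and one from $P_l$, which coincide with probability $p=\P(K_{(1,1)}=1)$, we get
\[
\E[P_j(A)P_l(B)]=p\,P_0(A\cap B)+(1-p)P_0(A)P_0(B),
\]
and (i) follows. The left side of (ii) is the probability that all $r+t$ draws lie in $A$. Given the partition, this probability is $P_0(A)^{K_{(r,t)}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:K}}

\begin{proof}
Consider the partitions with $K$ blocks of which exactly $r_j$ contain no member of group $j$, for $j=1,2$. Necessarily $r_1+r_2\le K$. Each arises in exactly one way from the following choices. First, partition group $j$ into $K-r_j$ blocks, for $j=1,2$. Next, choose the $r_2$ blocks of group 1 that stay alone, in $\binom{K-r_1}{r_2}$ ways. Finally, merge its other $K-r_1-r_2$ blocks with distinct blocks of group 2, in $(K-r_2)!/r_1!$ ways.

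Since $(\gamma_j)_0=1$, the probability \eqref{eq:fdp} depends only on the first choice. By \eqref{eq:gfc}, its sum over that choice is $V(K)\prod_j|C(n_j,K-r_j;-\gamma_j)|$. Multiply by the two counts and sum over $r_1$ and $r_2$.
\end{proof}

\end{document}
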